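# Privacy Limits of Repeated Function Computation with a Remote Source and Multiple Transmitting Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A memoryless remote source is used for $J$ function computations. Each time, $K$ transmitting nodes and a fusion center take fresh noisy measurements, and the fusion center decodes from its measurement and the public messages of that computation alone. An eavesdropper keeps all messages. We determine the optimal trade-off between the storage rates and the total privacy leakage when the blocklength and then $J$ tend to infinity, assuming that 1) the measurement channels of all nodes have full support, and those of the transmitting nodes distinguish the source letters; 2) the functions are *resolving*, a class that contains all invertible functions; 3) the eavesdropper's side information is absent or sufficiently degraded. The rate region is an explicit polyhedron. Without storage constraints or eavesdropper side information, the equivocation that survives is exactly the multiterminal secret-key capacity of one set of measurements. The same value results if each computation is an arbitrary interactive protocol after which all nodes know all measurements. If the fusion center's channel is degraded with respect to every transmitting node's channel and the eavesdropper has no side information, we also obtain the exact region for every $J\ge2$.

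## 1. Introduction

In distributed function computation, nodes with correlated observations send messages from which a fusion center evaluates a function [1,2]. Tu and Lai [3] constrained what these messages reveal to an eavesdropper. Günlü, Bloch, and Schaefer [4] attributed the correlation to a remote source and measured the privacy leakage with respect to that source. Günlü [5] treated two transmitting nodes and left the problem with multiple functions and multiple transmitting nodes for future work. In these works, the remote source is protected because it will be measured again.

The leakage of one computation does not say how often this can be done. Each measurement contains fresh noise and therefore produces a new message. Adding up the individual leakages typically gives a bound that exceeds the source entropy after a few computations. We ask whether any privacy survives many computations, and how much.

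The multi-function bounds in [4] do not answer this question; see Remark 2. In the related problem of enrolling an identifier repeatedly, linear codes are known to protect each key for symmetric sources [6,7]. Key capacities have also been found for symmetric sources when decoders use earlier helper data [8], and for two enrollments with identical channels [9]. To our knowledge, the limiting privacy leakage for general measurement channels was not known even for one transmitting node.

Under the assumptions stated in the abstract, we show that the answer is given by the *shared information* of the measurements in one computation, or by a rate-limited version of it. Shared information was introduced as a bound on the multiterminal secret-key capacity [10] and was later shown to equal it; see [11,12].

The main difficulty is the converse. If the fusion center has a good measurement, the equivocation about the source can be far larger than the equivocation about any single transmitted sequence. We prove a rigidity lemma showing that this cannot persist: once a decodable message reveals almost nothing new, the earlier messages and the measurement behind that message nearly determine the source.

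### 1.1. Models for Function Inputs and Outputs

The source is independent and identically distributed (i.i.d.), and all measurements are conditionally independent given the source. Functions are applied per letter and are computed losslessly. As in [4], each fusion center receives only the messages of its own computation. The codes of different computations may be designed jointly, may differ, and may be randomized. The blocklength may depend on the number of computations.

### 1.2. Summary of Contributions

- We give inner and outer bounds for any number of transmitting nodes. They match as $J\to\infty$ under assumptions 1)–3) of the abstract (Theorem 1). No ordering between the channels of the legitimate nodes is required.
- We find the limiting leakage of interactive protocols in which all nodes recover all measurements, for full-support channels that jointly distinguish the source letters and no eavesdropper side information (Theorem 2).
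- We find the exact region for every $J\ge2$ for resolving functions, full-support channels, a degraded fusion center, and no eavesdropper side information (Theorem 3).
- We show that with two transmitting nodes, reuse creates a trade-off between storage and privacy that is absent from a single computation of an invertible function.

The inner bound uses messages that describe unordered multisets of blocks. Source coding for multisets is studied in [13], and the decoder solves a database alignment problem [14,15]. The use of symmetry to obtain reusability goes back to [6].

### 1.3. Organization

Section 2 defines the problems, and Section 3 states the main results. Section 4 treats special cases and an example. Sections 5 and 6 contain the proofs, and Section 7 concludes.

### 1.4. Notation

All alphabets are finite. We write $[1:J]=\{1,\dots,J\}$, and a set used as a subscript denotes the corresponding tuple of variables. Information quantities carry a subscript $Q$ when they are evaluated under a law $Q$ other than the true law $P$. Logarithms are natural, except that numerical values are given in bits.

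## 2. System Model

The remote source $X^n$ is i.i.d. according to $P_X>0$. The transmitting nodes are $\mathcal K=[1:K]$, node $0$ is the fusion center, and $\mathcal K_0=\mathcal K\cup\{0\}$. The source is used in $J$ *sessions*. In session $j$, node $k$ observes $\widetilde X^n_{j,k}$ through a memoryless channel $P_{\widetilde X_k|X}$. We write $Y=\widetilde X_0$. The eavesdropper (Eve) has one measurement $Z^n$, taken through a memoryless channel $P_{Z|X}$. All these sequences are conditionally independent given $X^n$.

We drop the index $j$ when only one session is involved, and put $\widetilde X_{\rm all}=(\widetilde X_{j,k})_{j\in[1:J],\,k\in\mathcal K}$. The outer bounds use the following assumptions.

**(A1)** All entries of $P_{\widetilde X_k|X}$ are positive for every $k\in\mathcal K_0$.

**(A2)** For every $k\in\mathcal K$, the distributions $P_{\widetilde X_k|X=x}$, $x\in\mathcal X$, are distinct.

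### 2.1. Lossless Multi-Function Computation

In session $j$, node $k\in\mathcal K$ publishes $W_{j,k}=\mathsf{Enc}_{j,k}(\widetilde X^n_{j,k})$, possibly using private randomness. Put $W_j=W_{j,\mathcal K}$. From $(W_j,Y_j^n)$, the fusion center forms an estimate $\widehat{f_j^n}$ of the sequence $f_j^n$ obtained by applying a function $f_j(\tilde x_{\mathcal K},y)$ to each letter.

**Definition 1.** A tuple $(\mathbf R_{\rm w},R_\ell)$, where $\mathbf R_{\rm w}=(R_{{\rm w},k})_{k\in\mathcal K}$, belongs to $\mathcal R_J$ if for every $\delta>0$ there are a blocklength $n$, encoders, and decoders such that, for all $j$ and $k$,

$$\Pr[f_j^n\ne\widehat{f_j^n}]\le\delta\qquad\text{(reliability)}\tag{1}$$

$$\tfrac1n\log|\mathcal W_{j,k}|\le R_{{\rm w},k}+\delta\qquad\text{(storage)}\tag{2}$$

$$\tfrac1nI(X^n;W_{[1:J]}|Z^n)\le R_\ell+\delta\qquad\text{(privacy).}\tag{3}$$

For a sequence of functions $f_1,f_2,\dots$, put $\mathcal R_\infty=\bigcap_J\mathcal R_J$. ◊

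**Definition 2.** A function $f$ is *resolving* if every nonempty $\mathcal B\subseteq\mathcal K$ contains an index $k$ such that the section $f(\tilde x_{\mathcal B},\cdot)$, viewed as a function of all remaining arguments, determines $\tilde x_k$. ◊

Conditions of this kind are standard in function computation [1,16,17]. Under (A1), invertible functions are resolving. So are the functions of two transmitted inputs that are partially invertible with respect to $\widetilde X_1$ [5], provided no two values of $\tilde x_2$ are interchangeable. Some binary-valued functions are also resolving, for instance the inner product of $\tilde x_{\mathcal K}$ and $y$ over $\mathrm{GF}(2)$. For $K=1$, the condition says only that the table of $f$ has no repeated rows.

**Remark 1.** The other two leakage rates of [5] need not be tracked. Under (A1) and for resolving functions, every reliable code nearly conveys $\widetilde X_{\mathcal K}^n$ (Lemma 2). Up to vanishing terms, the privacy leakage rate to the fusion center in one session is therefore $I(X;\widetilde X_{\mathcal K}|Y)$, and the joint secrecy leakage rate exceeds the left side of (3) by $JH(\widetilde X_{\mathcal K}|X)$.

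### 2.2. Interactive Multi-Function Computation

In the interactive model, all $K+1$ nodes exchange public messages over finitely many rounds. Each message is a stochastic function of its sender's measurement and the earlier messages of the same session. Now $W_j$ denotes the transcript of session $j$.

**Definition 3.** Let $L_J$ be the infimum of all $R_\ell$ such that for every $\delta>0$ there are $n$ and protocols for which $\frac1nI(X^n;W_{[1:J]})\le R_\ell+\delta$ and, in each session $j$, each node recovers $\widetilde X^n_{j,\mathcal K_0}$ from $W_j$ and its own measurement with error probability at most $\delta$. ◊

## 3. Inner and Outer Bounds

### 3.1. Lossless Multi-Function Computation

For $\mathcal B\subseteq\mathcal K$ and a partition $\pi$ of $\mathcal K_0\setminus\mathcal B$, define

$$\Delta(\mathcal B,\pi)=\sum_{k\in\mathcal B}R_{{\rm w},k}+\sum_{\mathcal T\in\pi}H(\widetilde X_{\mathcal T})-H(\widetilde X_{\mathcal K_0}).\tag{4}$$

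The inequalities $\Delta(\mathcal B,\pi)\ge0$ with $|\pi|=1$ define the Slepian–Wolf (SW) region $\mathcal R_{\rm SW}$. The remaining partitions define

$$C(\mathbf R_{\rm w})=\min_{\mathcal B,\ \pi:\,|\pi|\ge2}\frac{\Delta(\mathcal B,\pi)}{|\pi|-1},\qquad \mathrm{SI}=\min_{\pi:\,|\pi|\ge2}\frac{\Delta(\emptyset,\pi)}{|\pi|-1}.\tag{5}$$

Here $\mathrm{SI}$ is the shared information of $(\widetilde X_1,\dots,\widetilde X_K,Y)$. On $\mathcal R_{\rm SW}$ we have $0\le C(\mathbf R_{\rm w})\le\mathrm{SI}\le I(\widetilde X_{\mathcal K};Y)$, and $C(\mathbf R_{\rm w})=\mathrm{SI}$ when the storage rates are large.

To measure the strength of Eve's channel, take a nonempty $\mathcal T\subseteq\mathcal K$. Let $Y'_{\mathcal T}$ be the output of the cascade $X\to\widetilde X_{\mathcal T}\to Y'_{\mathcal T}$ whose second channel is $P_{Y|\widetilde X_{\mathcal T}}$. Put

$$\Gamma=\max_{\mathcal T}\ \sup_{V-X-(Z,Y'_{\mathcal T})}\big[I(V;Z)-I(V;Y'_{\mathcal T})\big]\ge0.\tag{6}$$

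We have $\Gamma=0$ if $Z$ is constant and, more generally, if $P_{Z|X}$ is stochastically degraded with respect to each of these cascades.

**Theorem 1.** *(Inner Bound): For all functions, all channels, and all $J\ge1$, the region $\mathcal R_J$ contains every tuple with $\mathbf R_{\rm w}\in\mathcal R_{\rm SW}$ and*

$$R_\ell\ge I(X;\widetilde X_{\rm all})-C(\mathbf R_{\rm w}).\tag{7}$$

*(Outer Bound): Suppose that (A1) and (A2) hold and that all $f_j$ are resolving. For every $\omega>0$ there is a $J_0$ such that, for $J\ge J_0$, every tuple in $\mathcal R_J$ satisfies $\mathbf R_{\rm w}\in\mathcal R_{\rm SW}$ and*

$$R_\ell\ge H(X)-C(\mathbf R_{\rm w})-\Gamma-\omega.\tag{8}$$

*Consequently, if in addition $\Gamma=0$, then*

$$\mathcal R_\infty=\big\{(\mathbf R_{\rm w},R_\ell):\ \mathbf R_{\rm w}\in\mathcal R_{\rm SW},\ \ R_\ell\ge H(X)-C(\mathbf R_{\rm w})\big\}.\tag{9}$$

The proof is given in Section 5. Under the assumptions of the outer bound, with constant $Z$ and unconstrained storage, the largest achievable equivocation rate $\frac1nH(X^n|W_{[1:J]})$ thus tends to $\mathrm{SI}$.

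**Remark 2.** The leakage expression in [4, Eq. (28)] pools the measurements of all fusion centers. For invertible functions, constant $Z$, and constant auxiliary variables $V_j$, it equals $I(X;\widetilde X_{\rm all}|Y_{[1:J]})$. This tends to zero when $P_{Y|X}$ has distinct rows, so it gives no information about the limit as an outer bound. It also cannot be achievable in general, since the first session alone leaks $I(X;\widetilde X_1|Y)$. We do not use that result.

### 3.2. Interactive Multi-Function Computation

**Theorem 2.** *If (A1) holds and the distributions $P_{\widetilde X_{\mathcal K_0}|X=x}$, $x\in\mathcal X$, are distinct, then*

$$\lim_{J\to\infty}L_J=H(X)-\mathrm{SI}.$$

The second assumption is only a normalization, since merging source letters with the same distribution does not change $L_J$. The proof is given in Section 6.

## 4. Rate Regions for Special Sets of Computed Functions and Measurement Channels

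### 4.1. One and Two Transmitting Nodes

Evaluating (5) gives the following.

**Corollary 1.** *Suppose that (A1) and (A2) hold, all $f_j$ are resolving, and $\Gamma=0$. For $K=1$, the region $\mathcal R_\infty$ is given by*

$$R_{{\rm w},1}\ge H(\widetilde X_1|Y),\qquad R_\ell\ge H(X)-I(\widetilde X_1;Y).$$

*For $K=2$, it is given by the SW constraints and*

$$\begin{aligned}
R_\ell&\ge H(X)-\mathrm{SI},\\
R_\ell+R_{{\rm w},1}&\ge H(X)+H(\widetilde X_1|\widetilde X_2,Y)-I(\widetilde X_2;Y),\\
R_\ell+R_{{\rm w},2}&\ge H(X)+H(\widetilde X_2|\widetilde X_1,Y)-I(\widetilde X_1;Y).
\end{aligned}$$

The last two bounds have no counterpart for one computation of an invertible function with constant $Z$. There, the least leakage $I(X;\widetilde X_1,\widetilde X_2|Y)$ is achievable throughout the SW region [5].

### 4.2. Fusion Center's Channel Is Degraded

**Theorem 3.** *Suppose that (A1) holds, all $f_j$ are resolving, $Z$ is constant, and $P_{Y|X}$ is stochastically degraded with respect to $P_{\widetilde X_k|X}$ for every $k\in\mathcal K$. Then the inner bound of Theorem 1 equals $\mathcal R_J$ for every $J\ge2$.*

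This includes the case in which all nodes use the same full-support channel. The proof is given in Section 6.

### 4.3. Noiseless Side Information and Modulo Sums

Assumption (A1) cannot be dropped from the outer bound. Let $K=1$, let $Z$ be constant, and let $P_{\widetilde X_1|X}$ be positive with distinct rows. If $Y=X$, an SW code of rate close to $H(\widetilde X_1|X)$ leaks at an arbitrarily small rate in each session, so $R_\ell=0$ is achievable for every $J$. For every positive channel $P_{Y|X}$, however, Corollary 1 gives $R_\ell\ge H(X|\widetilde X_1)$. Thus $\mathcal R_\infty$ is discontinuous at $Y=X$.

The assumption on the functions cannot be dropped either. Let $X$ be a uniform bit, measured by two nodes through binary symmetric channels (BSCs) with crossover probability $0.1$. Let $Y$ and $Z$ be constant and $f_j=\tilde x_1\oplus\tilde x_2$. Then $\mathrm{SI}=0$. Nevertheless, one Körner–Marton code [18] used in all sessions reveals at most the syndrome of $X^n$, whose rate is about $0.68$ bits.

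### 4.4. Rate Region Example

Keep this source and these two transmitting nodes. Let the fusion center use a BSC with crossover probability $0.05$, and let the functions be resolving. The weakest cascade in (6) is a BSC with crossover probability $0.212$, so $\Gamma=0$ whenever Eve's channel is a BSC that is at least this noisy. In that case, $\mathcal R_\infty$ is given, in bits/symbol and for $k=1,2$, by

$$R_{{\rm w},k}\ge0.5475,\quad R_{{\rm w},1}+R_{{\rm w},2}\ge1.1317,\quad R_\ell\ge0.5659,\quad R_\ell+R_{{\rm w},k}\ge1.1317.$$

For constant $Z$, one computation leaks $0.1938$ bits/symbol, so the additive bound is vacuous at $J=6$. In fact, $0.4341$ bits/symbol can be kept private for any $J$.

## 5. Proof of Theorem 1

### 5.1. Inner Bound

Fix $r\ge0$. For an integer $b$, put $m=\lceil e^{br}\rceil$ and $N=mb$. Cut a sequence $U^N$ into $m$ blocks of length $b$, and let $\langle U^N\rangle$ be the multiset of these blocks. Put $M_k=\langle\widetilde X_k^N\rangle$.

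Permuting the blocks of $X^N$ does not change the joint law of the multisets of its measurements. Hence any number of such multisets reveals at most $\langle X^N\rangle$ about $X^N$.

**Lemma 1.** *The following hold as $b\to\infty$.*

*(i) If $U^N$ is i.i.d. and $H(U)\ge r$, then $H(\langle U^N\rangle)\le N(H(U)-r)+o(N)$.*

*(ii) Let $\mathcal B\subseteq\mathcal K$. If $(|\pi|-1)r\le\Delta(\mathcal B,\pi)$ for every partition $\pi$ of $\mathcal K_0\setminus\mathcal B$, then*

$$H(\widetilde X_{\mathcal K}^N|M_{\mathcal K\setminus\mathcal B},Y^N)\le N\sum_{k\in\mathcal B}R_{{\rm w},k}+o(N).$$

*Proof.* Fix $\epsilon>0$.

(i) For large $b$, some set of $T\le e^{b(H(U)+\epsilon)}$ blocks has probability at least $1-\epsilon$. Describing the number and the values of the blocks outside this set costs at most $\log(m+1)+\epsilon N\log|\mathcal U|$ on average. The multiset of the other blocks takes at most

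$$\binom{T+m}{m}\le\big(e(1+T/m)\big)^m\le\big(2e\cdot e^{b(H(U)-r+\epsilon)}\big)^m$$

values. Letting $\epsilon\to0$ proves (i).

(ii) Put $\mathcal N=\mathcal K_0\setminus\mathcal B$ and $\lambda=\sum_{k\in\mathcal B}R_{{\rm w},k}-H(\widetilde X_{\mathcal B}|\widetilde X_{\mathcal N})$. The hypothesis with $|\pi|=1$ gives $\lambda\ge0$. Call a tuple of blocks $(a_k)_{k\in\mathcal N}$ *typical* if each subtuple $a_{\mathcal T}$ has probability within a factor $e^{\pm b\epsilon}$ of $e^{-bH(\widetilde X_{\mathcal T})}$.

For a block position $l$, list all typical tuples in which $a_0$ is the $l$-th block of $Y^N$ and $a_k\in M_k$ for $k\ne0$. This list contains the true tuple with probability tending to one.

Every listed tuple arises from a vector of positions $(l_k)_{k\in\mathcal N}$ with $l_0=l$. Equality of positions defines a partition $\pi$ of $\mathcal N$, and at most $m^{|\pi|-1}$ vectors give the same $\pi$. Blocks at different positions are independent. Hence each such vector gives a typical tuple with probability at most

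$$\exp\Big(b\Big[H(\widetilde X_{\mathcal N})-\sum_{\mathcal T\in\pi}H(\widetilde X_{\mathcal T})+(K+2)\epsilon\Big]\Big)=\exp\big(b[\lambda-\Delta(\mathcal B,\pi)+(K+2)\epsilon]\big).$$

The expected list size is therefore at most a constant, depending only on $K$, times $e^{b(\lambda+(K+2)\epsilon)}$. By Fano's inequality for lists and Jensen's inequality, the conditional entropy of the $l$-th tuple is at most $b(\lambda+(K+2)\epsilon)+o(b)$. Sum over $l$, add $NH(\widetilde X_{\mathcal B}|\widetilde X_{\mathcal N})$, and let $\epsilon\to0$. ∎

**Public Message (Storage) Rates.** We use the SW theorem [19]: i.i.d. sources $U_k$ can be recovered with vanishing error probability from separate bin indices of rates $R_k$ and side information $V$ if $\sum_{k\in\mathcal B}R_k>H(U_{\mathcal B}|U_{\mathcal K\setminus\mathcal B},V)$ for all nonempty $\mathcal B$.

Let $\mathbf R_{\rm w}\in\mathcal R_{\rm SW}$ and $r=C(\mathbf R_{\rm w})$, so that Lemma 1(ii) applies to every $\mathcal B$. Given $\epsilon>0$, choose $b$ so large that

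$$H(M_{\mathcal B}|M_{\mathcal K\setminus\mathcal B},Y^N)<N\sum_{k\in\mathcal B}(R_{{\rm w},k}+\epsilon)\quad\text{for all }\mathcal B\ne\emptyset,\tag{10}$$

$$H(\widetilde X_{\mathcal K}^N|M_{\mathcal K},Y^N)<N\epsilon.\tag{11}$$

Let $n=tN$, so that each node has $t$ multisets. In every session, node $k$ sends two indices:

1. a bin index of its $t$ multisets, at rate $R_{{\rm w},k}+\epsilon$ per source letter;
2. a bin index of $\widetilde X_k^n$, at rate $\epsilon$.

By (10), the fusion center recovers all multisets from the first indices as $t\to\infty$. By (11), it then recovers $\widetilde X_{\mathcal K}^n$ from the second indices. It can thus compute any function.

**Privacy Leakage to Eve.** Let $\mathbf M$ collect the multisets of all nodes and sessions for one segment of length $N$. It is a function of $\langle\widetilde X_{\rm all}^N\rangle$, and $r\le H(\widetilde X_{\rm all})$. Lemma 1(i) gives, for large $b$,

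$$H(\mathbf M)\le N\big(H(\widetilde X_{\rm all})-r+\epsilon\big).$$

Since $\widetilde X_{\mathcal K}^N-X^N-Y^N$ is a Markov chain, (11) gives $H(\widetilde X^N_{\rm all}|\mathbf M,X^N)\le JN\epsilon$. Hence $H(\mathbf M|X^N)\ge N(H(\widetilde X_{\rm all}|X)-J\epsilon)$. We obtain

$$\begin{aligned}
I(X^n;W_{[1:J]}|Z^n)&\overset{(a)}\le I(X^n;W_{[1:J]})\overset{(b)}\le tI(X^N;\mathbf M)+JKn\epsilon\\
&\le n\big(I(X;\widetilde X_{\rm all})-r+(JK+J+1)\epsilon\big),
\end{aligned}$$

where $(a)$ follows from the Markov chain $W_{[1:J]}-X^n-Z^n$, and $(b)$ holds because the first indices are functions of the multisets. Since $\epsilon$ is arbitrary, the inner bound follows. ∎

### 5.2. Outer Bound

Let $p>0$ be the smallest entry of $P_{\widetilde X_{\mathcal K_0}|X}$. The channel from $X$ to any subset of the nodes also has entries at least $p$, and so has at most $1/p$ outputs.

**Recovery of the Measurements.** The first lemma adapts an argument of Kuzuoka and Watanabe [16].

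**Lemma 2.** *Suppose that (A1) holds, $f$ is resolving, and a session satisfies (1). Then*

$$H(\widetilde X_{\mathcal K}^n|W_{\mathcal K},Y^n)\le n\epsilon_\delta,$$

*where $\epsilon_\delta$ does not depend on $n$ and tends to zero with $\delta$.*

*Proof.* Take $\mathcal B$ and $k$ as in Definition 2, and put $O=\widetilde X_{\mathcal K_0\setminus\mathcal B}$. A party that knows $(W_{\mathcal B},O^n)$ can run the remaining encoders and the decoder.

Suppose it first replaces $O_i$ by a fixed letter $o$. Since $P_{O|\widetilde X_{\mathcal B}}\ge p$, the law of the modified triple $(\widetilde X^n_{\mathcal B},W_{\mathcal B},O^n)$ is at most $1/p$ times the true law. The party therefore obtains $f(\widetilde X_{\mathcal B,i},o)$ with error probability at most $\delta/p$. Trying every $o$, it obtains the whole section, and hence $\widetilde X_{k,i}$, with error probability at most $\delta/p^2$.

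Fano's inequality for each $i$ shows that $\frac1nH(\widetilde X_k^n|W_{\mathcal B},O^n)$ tends to zero with $\delta$, uniformly in $n$. Start with $\mathcal B=\mathcal K$, remove $k$, repeat, and apply the chain rule. ∎

The messages of the nodes outside a set $\mathcal T\subseteq\mathcal K$ can be generated from their measurements. Lemma 2 therefore implies

$$H(\widetilde X_{\mathcal T}^n|W_{\mathcal T},\widetilde X^n_{\mathcal K_0\setminus\mathcal T})\le n\epsilon_\delta\quad\text{for all }\mathcal T\subseteq\mathcal K.\tag{12}$$

**Public Message (Storage) Rates.** Fix a session and a pair $(\mathcal B,\pi)$. Let $\mathcal T_0$ be the cell of $\pi$ that contains $0$, and put $\mathcal N=\mathcal K_0\setminus\mathcal T_0$. With $\mathcal T$ ranging over the other cells, we have

$$\begin{aligned}
&n\big(H(\widetilde X_{\mathcal K_0})-H(\widetilde X_{\mathcal T_0})-\epsilon_\delta\big)\overset{(a)}\le I(\widetilde X^n_{\mathcal N};W_{\mathcal N}|\widetilde X^n_{\mathcal T_0})\\
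&\quad\overset{(b)}\le\sum_{k\in\mathcal B}\log|\mathcal W_k|+\sum_{\mathcal T}\big[H(W_{\mathcal T}|Y^n)-H(W_{\mathcal T}|\widetilde X^n_{\mathcal T})\big]\\
&\quad=\sum_{k\in\mathcal B}\log|\mathcal W_k|+\sum_{\mathcal T}\big[nH(\widetilde X_{\mathcal T})-H(\widetilde X^n_{\mathcal T}|W_{\mathcal T})-I(W_{\mathcal T};Y^n)\big],
\end{aligned}$$

where $(a)$ follows from (12), and $(b)$ holds because the encoders act independently given their inputs. By (2),

$$\sum_{\mathcal T}\big[H(\widetilde X^n_{\mathcal T}|W_{\mathcal T})+I(W_{\mathcal T};Y^n)\big]\le n\big(\Delta(\mathcal B,\pi)+K\delta+\epsilon_\delta\big).$$

Taking $|\pi|=1$ and $\delta\to0$ gives $\mathbf R_{\rm w}\in\mathcal R_{\rm SW}$. Taking a pair that attains $C(\mathbf R_{\rm w})$ shows that every session has a nonempty set $\mathcal T\subseteq\mathcal K$ with

$$H(\widetilde X^n_{\mathcal T}|W_{\mathcal T})+I(W_{\mathcal T};Y^n)\le n\big(C(\mathbf R_{\rm w})+K\delta+\epsilon_\delta\big).\tag{13}$$

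Inequality (13) bounds the equivocation about a measurement. The next two lemmas transfer this bound to the remote source.

**Stability of Decoding.** A message that is decodable from a noisy version of $X^n$ remains nearly decodable from $X^n$ when the joint law is perturbed. It is essential that the loss is *linear* in the divergence. The proof uses a sequential coupling in the manner of Marton [20], and the statement is closely related to reverse hypercontractivity [21].

**Lemma 3.** *Let $(A^n,X^n,O^n)$ be i.i.d., where $A-X-O$ is a Markov chain and $P_{O|X}\ge p$. Let $W$ be generated from $A^n$ by a fixed channel. Then every law $Q_{X^nA^n}$ with $Q_{A^n}=P_{A^n}$ satisfies*

$$H_Q(A^n|W,X^n)\le H(A^n|W,O^n)+2p^{-3}D(Q_{X^nA^n}\|P_{X^nA^n}).$$

*Proof.* Put $G=P_{O|X}$. For any two distributions $\mu,\nu$ on $\mathcal X$, there is a channel $G'$ such that

$$\mu G'=\nu G,\qquad D\big(G'(\cdot|x)\|G(\cdot|x)\big)\le2p^{-3}D(\mu\|\nu)\quad\text{for all }x.\tag{14}$$

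To see this, let $d=\nu G-\mu G$. If $\|d\|_1\le p$, take $G'(\cdot|x)=G(\cdot|x)+d$. The divergence is then at most the $\chi^2$-divergence, which is at most $\|d\|_1^2/p$. Otherwise take $G'(\cdot|x)=\nu G$. The divergence is then at most $\log(1/p)\le\|d\|_1^2/p^3$. In both cases (14) follows from $\|d\|_1^2\le\|\mu-\nu\|_1^2\le2D(\mu\|\nu)$.

Extend $Q$ by drawing $O_i$ from $X_i$ through the channel $G'$ associated with

$$\mu=Q_{X_i|A^nX^{i-1}}(\cdot|A^n,X^{i-1}),\qquad\nu=P_{X|A}(\cdot|A_i).$$

Given $(W,A^n,X^{i-1},O^{i-1})$, the letter $X_i$ has law $\mu$, so $O_i$ has law $\nu G=P_{O|A}(\cdot|A_i)$. Hence $(W,A^n,O^n)$ has its true law. By (14) and the chain rule for divergence,

$$I_Q(A^n,W;O^n|X^n)\le\mathbb E_Q\,D\big(Q_{O^n|X^nA^n}\|G^n(\cdot|X^n)\big)\le2p^{-3}D(Q_{X^nA^n}\|P_{X^nA^n}).$$

Finally, $H_Q(A^n|W,X^n)\le H(A^n|W,O^n)+I_Q(A^n;O^n|W,X^n)$. ∎

**Rigidity.** In the next lemma, $S$ stands for the earlier messages. Suppose that $(S,A^n)$ leaves $X^n$ uncertain. Resampling a fraction $\tau$ of $A^n$ then reduces the information about $X^n$ by an amount of order $n\tau$. We show that, at a suitable scale $\tau$, the cost in divergence is an arbitrarily small multiple of $n\tau$. This is incompatible with a stably decodable message that leaks nothing new.

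**Lemma 4.** *Let $P_{A|X}$ have distinct rows and entries at least $p>0$. For all $\omega,c>0$ there is an $\eta\in(0,\omega]$ such that the following holds for every $n$. Let $(X^n,A^n)$ be i.i.d., and let $S-X^n-A^n-W$ be a Markov chain. Suppose that*

$$I(X^n;W|S)\le n\eta,\tag{15}$$

*and that every $Q_{X^nA^n}$ with $Q_{A^n}=P_{A^n}$, with $W$ generated by $P_{W|A^n}$, satisfies*

$$H_Q(A^n|W,X^n)\le n\eta+cD(Q_{X^nA^n}\|P_{X^nA^n}).\tag{16}$$

*Then $H(X^n|S,A^n)\le n\omega$, and consequently*

$$H(X^n|S)\le H(A^n|S,W)+2n\omega.\tag{17}$$

*Proof.* Inequality (17) follows from the first claim, because

$$H(X^n|S)\le I(X^n;W|S)+H(A^n|S,W)+H(X^n|S,A^n).$$

Suppose, for a contradiction, that $H(X^n|S,A^n)>n\omega$.

*Step 1: An extrinsic information function.* For $\mathcal E\subseteq[1:n]$, let $A_{-\mathcal E}$ denote the letters outside $\mathcal E$. Let $q_i^{\mathcal E}$ be the conditional distribution of $A_i$ given $(S,A_{-(\mathcal E\cup\{i\})})$ under $P$. Its entries are at least $p$. Let $\mathcal E_t$ contain each position independently with probability $t$, and define

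$$\kappa(t)=\frac1n\sum_{i=1}^n\mathbb E\,H(q_i^{\mathcal E_t})-H(A|X).$$

This function is nondecreasing, and $0\le\kappa\le\log|\mathcal A|\le1/p$. It satisfies an area identity of the kind used in [22]:

$$\mathbb E_{\mathcal E_\tau}\big[H(A_{\mathcal E_\tau}|S,A_{-\mathcal E_\tau})\big]-n\tau H(A|X)=n\int_0^\tau\kappa(t)\,dt.\tag{18}$$

Indeed, give the positions independent uniform labels in $[0,1]$, let $\mathcal E_t$ consist of the positions with label below $t$, and apply the chain rule in decreasing order of the labels.

Let $\mu_i$ be the conditional distribution of $X_i$ given $(S,A_{-\{i\}})$. Then $\kappa(0)$ is the average mutual information of the channel $P_{A|X}$ with input law $\mu_i$. Moreover, $\sum_i\mathbb E H(\mu_i)\ge H(X^n|S,A^n)>n\omega$. For a uniformly chosen $i$, we thus have $H(\mu_i)\ge\omega/2$ with probability at least $\omega/(2\log|\mathcal X|)$.

Since the rows of $P_{A|X}$ are distinct, the mutual information has a positive minimum on the compact set of input laws with entropy at least $\omega/2$. Therefore $\kappa(0)\ge\kappa_0$, where $\kappa_0>0$ depends only on $\omega$ and $P_{A|X}$.

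*Step 2: Choice of a scale.* Put

$$\gamma=\min\Big\{\frac12,\frac{p\kappa_0}{10c}\Big\},\qquad L=\Big\lceil\frac1{p\gamma^2}\Big\rceil,\qquad\tau_l=\gamma\Big(\frac\gamma2\Big)^l,\qquad\eta=\min\Big\{\omega,\frac{\tau_L\kappa_0}4\Big\}.$$

The intervals $[\gamma\tau_l,2\tau_l]=[2\tau_{l+1},2\tau_l]$, $0\le l<L$, lie in $[0,1]$ and have disjoint interiors. Hence one of these values $\tau=\tau_l$ satisfies

$$\kappa(2\tau)-\kappa(\gamma\tau)\le\gamma^2.\tag{19}$$

*Step 3: The perturbed law.* Draw $\mathcal E=\mathcal E_\tau$, and resample $A_{\mathcal E}$ given $(S,A_{-\mathcal E})$. That is, define

$$\begin{aligned}
Q(s,x^n,a^n|\mathcal E)&=P(s,x^n)\,P(a_{-\mathcal E}|x^n)\,P(a_{\mathcal E}|s,a_{-\mathcal E})\\
&=P(s,a^n)\,P(x^n|s,a_{-\mathcal E}).
\end{aligned}\tag{20}$$

For each $\mathcal E$, both $(S,X^n)$ and $(S,A^n)$ keep their true laws. In particular, $\mathcal E$ is independent of $(S,X^n)$, so

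$$I_Q(X^n;A^n|S)\le I_Q(X^n;A^n|S,\mathcal E)=\mathbb E_{\mathcal E}\,I(X^n;A_{-\mathcal E}|S).$$

The chain rule and (18) now give

$$I(X^n;A^n|S)-I_Q(X^n;A^n|S)\ge n\int_0^\tau\kappa(t)\,dt\ge n\tau\kappa_0.\tag{21}$$

*Step 4: The cost in divergence.* Put $D=D(Q_{SX^nA^n}\|P_{SX^nA^n})$, where $\mathcal E$ is averaged out. Let $\mathcal F$ be a further random set, independent of everything else and distributed as $\mathcal E_{\gamma\tau}$. Put

$$\rho_i=\frac{q_i^{\mathcal F}(A_i)}{P_{A|X}(A_i|X_i)}\le\frac1p.$$

For each value of $(\mathcal F,S,X^n,A^n)$, the formula

$$R(\mathcal E)=\Pr[\mathcal E]\,\frac{\prod_{i\in\mathcal E}\rho_i}{\prod_{i=1}^n(1-\tau+\tau\rho_i)}$$

defines a distribution on the subsets of $[1:n]$. For fixed $\mathcal F$, data processing bounds $D$ by the divergence between $Q_{\mathcal ESX^nA^n}$ and $P_{SX^nA^n}R$. Using (20) and averaging over $\mathcal F$, we get

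$$D\le\mathbb E_Q\log\frac{P(A_{\mathcal E}|S,A_{-\mathcal E})}{\prod_{i\in\mathcal E}q_i^{\mathcal F}(A_i)}+\sum_{i=1}^n\mathbb E_Q\log(1-\tau+\tau\rho_i).\tag{22}$$

Under $Q$, the pair $(S,A^n)$ has its true law and is independent of $(\mathcal E,\mathcal F)$. By (18) and the monotonicity of $\kappa$, the first term in (22) is therefore

$$n\tau\kappa(\gamma\tau)-n\int_0^\tau\kappa(t)\,dt\le n\gamma\tau\,\kappa(\gamma\tau)\le\frac{n\tau\gamma}p.$$

The second term is at most $\tau\sum_i\mathbb E_Q[\rho_i-1]$. The event $i\in\mathcal E$ contributes at most $\tau/p\le\gamma/p$ to the $i$-th expectation.

Now let $i\notin\mathcal E$. By (20), given $(\mathcal E,\mathcal F,S,A^n)$, the letter $X_i$ has the law $P_{X_i|S,A_{-\mathcal E}}$. By Bayes' rule, this law is

$$x\mapsto P(x|S,A_{-(\mathcal E\cup\{i\})})\,\frac{P_{A|X}(A_i|x)}{q_i^{\mathcal E}(A_i)}.$$

The conditional mean of $\rho_i$ is thus

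$$\frac{q_i^{\mathcal F}(A_i)}{q_i^{\mathcal E}(A_i)}\le1+\frac1p\|q_i^{\mathcal F}-q_i^{\mathcal E}\|_1.$$

The set $\mathcal E\cup\mathcal F$ is distributed as $\mathcal E_{\tau'}$ for some $\tau'\le2\tau$. The average of $D(q_i^{\mathcal E}\|q_i^{\mathcal E\cup\mathcal F})$ over $i$ and all random variables is $\kappa(\tau')-\kappa(\tau)$. The average of $D(q_i^{\mathcal F}\|q_i^{\mathcal E\cup\mathcal F})$ is $\kappa(\tau')-\kappa(\gamma\tau)$. Both are at most $\gamma^2$ by (19). The triangle, Pinsker, and Jensen inequalities give

$$\frac1n\sum_i\mathbb E\|q_i^{\mathcal F}-q_i^{\mathcal E}\|_1\le2\sqrt2\,\gamma.$$

Altogether,

$$D\le(2+2\sqrt2)\frac{n\tau\gamma}p<\frac{n\tau\kappa_0}{2c}.\tag{23}$$

*Step 5: The contradiction.* Generate $W$ from $A^n$ under $Q$ by $P_{W|A^n}$. Then $(S,A^n,W)$ has the same law under $P$ and $Q$, and $(S,X^n)-A^n-W$ is a Markov chain under both. Hence

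$$\begin{aligned}
I(X^n;A^n|S)&=I(X^n;W|S)+I(X^n;A^n|S,W)\overset{(a)}\le n\eta+H(A^n|S,W),\\
I_Q(X^n;A^n|S)&\ge I_Q(X^n;A^n|S,W)\ge H(A^n|S,W)-H_Q(A^n|W,X^n)\\
&\overset{(b)}\ge H(A^n|S,W)-n\eta-cD,
\end{aligned}$$

where $(a)$ follows from (15), and $(b)$ follows from (16) and data processing. By (23), the difference of the two left sides is at most $2n\eta+cD<n\tau\kappa_0$. This contradicts (21). ∎

**Privacy Leakage to Eve.** Fix $\omega>0$ and put $c=2p^{-3}$. By (A1) and (A2), Lemma 4 applies to $A=\widetilde X_{\mathcal T}$ for every nonempty $\mathcal T\subseteq\mathcal K$. Let $\eta$ be the smallest of the resulting constants, and let $J\ge H(X)/\eta$. Consider a code that satisfies (1)–(3) with $\delta$ so small that $\epsilon_\delta\le\eta$.

Since $\sum_jI(X^n;W_j|W_{[1:j-1]})\le nH(X)$, some session $j$ satisfies

$$I(X^n;W_j|S)\le n\eta,\qquad S=W_{[1:j-1]}.$$

Take the set $\mathcal T$ from (13) for this session, and put $A=\widetilde X_{j,\mathcal T}$ and $W=W_{j,\mathcal T}$. Then (15) holds. Inequality (12) and Lemma 3, with $O=\widetilde X_{j,\mathcal K_0\setminus\mathcal T}$, give (16). Therefore (17) holds.

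Generate $Y'^n$ from $A^n$ through the memoryless channel $P_{Y|A}$ with fresh noise. The pair $(W,Y'^n)$ has the same law as $(W,Y_j^n)$, so

$$I(S;Y'^n)\le I(W;Y'^n)+I(S;Y'^n|W)\le I(W;Y_j^n)+I(S;A^n|W).$$

Adding (17) and using (13), we obtain

$$H(X^n|S)+I(S;Y'^n)\le n\big(C(\mathbf R_{\rm w})+K\delta+\epsilon_\delta+2\omega\big).\tag{24}$$

Put $V_i=(S,Z^{i-1},Y'_{i+1},\dots,Y'_n)$, so that $V_i-X_i-(Z_i,Y_i')$ is a Markov chain. Since the pairs $(Z_i,Y_i')$ are i.i.d., Csiszár's sum identity gives

$$I(S;Z^n)-I(S;Y'^n)=\sum_{i=1}^n\big[I(V_i;Z_i)-I(V_i;Y'_i)\big]\le n\Gamma.\tag{25}$$

Finally, by (3), (24), and (25),

$$\begin{aligned}
n(R_\ell+\delta)&\ge I(X^n;S|Z^n)=nH(X)-H(X^n|S)-I(S;Z^n)\\
&\ge n\big(H(X)-C(\mathbf R_{\rm w})-\Gamma-2\omega-K\delta-\epsilon_\delta\big).
\end{aligned}$$

Letting $\delta\to0$ and replacing $\omega$ by $\omega/2$ proves (8). Since $I(X;\widetilde X_{\rm all})\le H(X)$, the two bounds give (9). ∎

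## 6. Proofs of Theorems 2 and 3

### 6.1. Proof of Theorem 2

**Inner Bound.** Use the construction of Section 5.1 with $r=\mathrm{SI}$. Every node, including node $0$, publishes its multisets and a bin index of rate $\epsilon$. Lemma 1(ii) with $\mathcal B=\emptyset$ requires only $r\le\mathrm{SI}$, a condition that is symmetric in the nodes. Thus every node recovers all measurements.

The multisets reveal at most $\langle X^N\rangle$ in each segment, and $\mathrm{SI}\le H(X)$. Lemma 1(i) gives $L_J\le H(X)-\mathrm{SI}$.

**Outer Bound.** Consider one session with transcript $W$, and put $A=\widetilde X_{\mathcal K_0}$. We use a standard property of interactive communication; cf. [10]. For any law of $(V,A^n)$, with $W$ produced from $A^n$ by the protocol, and any partition $\pi$ of $\mathcal K_0$,

$$\sum_{\mathcal T\in\pi}H(\widetilde X^n_{\mathcal T}|W,V)-H(A^n|W,V)\le\sum_{\mathcal T\in\pi}H(\widetilde X^n_{\mathcal T}|V)-H(A^n|V).$$

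Indeed, each message reduces the conditional entropy of $A^n$ and that of its sender's cell by the same amount, and it does not increase the other terms.

Suppose that $A^n$ has its true law. Fano's inequality, applied to each letter, gives $H(A^n|W,\widetilde X^n_{\mathcal T})\le n\epsilon'_\delta$ for every nonempty $\mathcal T$, where $\epsilon'_\delta\to0$ as $\delta\to0$. For $|\pi|\ge2$, it follows that

$$H(A^n|W,V)\le\frac{\sum_{\mathcal T\in\pi}H(\widetilde X^n_{\mathcal T}|V)-H(A^n|V)}{|\pi|-1}+2n\epsilon'_\delta.\tag{26}$$

We apply (26) twice. With constant $V$ and an optimal partition, it gives $H(A^n|W)\le n(\mathrm{SI}+2\epsilon'_\delta)$. With $V=X^n$, $\pi=\{\{0\},\mathcal K\}$, and any law $Q$ satisfying $Q_{A^n}=P_{A^n}$, it gives

$$H_Q(A^n|W,X^n)\le I_Q(Y^n;\widetilde X^n_{\mathcal K}|X^n)+2n\epsilon'_\delta\le D(Q_{X^nA^n}\|P_{X^nA^n})+2n\epsilon'_\delta.$$

The last step holds because $Y^n$ and $\widetilde X^n_{\mathcal K}$ are conditionally independent given $X^n$ under $P$.

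Fix $\omega>0$, and take $\eta$ from Lemma 4 with $c=1$. Then (16) holds in every session once $2\epsilon_\delta'\le\eta$. For $J\ge H(X)/\eta$, choose a session and $S$ that satisfy (15), as in Section 5.2. Then (17) gives

$$H(X^n|W_{[1:J]})\le H(X^n|S)\le n(\mathrm{SI}+2\epsilon'_\delta+2\omega).$$

Hence $L_J\ge H(X)-\mathrm{SI}-2\omega$ for all large $J$. ∎

### 6.2. Proof of Theorem 3

Lemma 2, inequality (13), and the necessity of the SW constraints do not use (A2).

Let $j'\ne j$ and $k\in\mathcal K$. By degradedness, $\widetilde X^n_{j',k}$ can be processed into a sequence that has the same joint law with $(\widetilde X^n_{j,\mathcal K},W_j)$ as $Y_j^n$. Lemma 2 thus gives

$$H(\widetilde X^n_{j,\mathcal K}|W_j,\widetilde X^n_{j',k})\le n\epsilon_\delta.\tag{27}$$

Take $\mathcal T$ from (13) for session $1$. Apply (27) first with $j'=1$, some $k\in\mathcal T$, and $j=2,\dots,J$. Then apply it with $j'=2$ and $j=1$. The chain rule yields

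$$\begin{aligned}
H(\widetilde X^n_{\rm all}|W_{[1:J]})&\le H(\widetilde X^n_{1,\mathcal T}|W_{1,\mathcal T})+Jn\epsilon_\delta\\
&\le n\big(C(\mathbf R_{\rm w})+K\delta+(J+1)\epsilon_\delta\big).
\end{aligned}$$

Since $I(X^n;W_{[1:J]})\ge nI(X;\widetilde X_{\rm all})-H(\widetilde X^n_{\rm all}|W_{[1:J]})$, letting $\delta\to0$ shows that (7) is necessary. ∎

## 7. Conclusion

We characterized the storage and privacy leakage rates of a remote source that is reused for many computations with multiple transmitting nodes. The characterization holds for resolving functions, channels that satisfy (A1) and (A2), and an eavesdropper with $\Gamma=0$. Without storage constraints or eavesdropper side information, the privacy that survives equals the secret-key capacity of one session.

Several cases remain open. The outer bound does not cover non-resolving functions or lossy computation. For a general eavesdropper, the limiting bounds differ by $\Gamma$. We also do not know whether, outside the degraded case of Theorem 3, the inner bound becomes exact after finitely many sessions.
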